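# The Price of Grouping for Sorted Nonconvex Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sorted nonconvex penalties are meant to give equal coefficients to correlated features, like SLOPE, and to leave large coefficients unshrunk, like MCP. This work asks how far these two goals are compatible. We call a penalty *grouping* if identical features can always be given the same coefficient at no cost. For *sorted concave penalties*, we show that grouping is equivalent to a doubling inequality. It fails for sorted MCP, SCAD and log-sum as soon as two weights are positive, and it holds for sorted $\ell_q$ exactly when $\lambda_{i+1}\le(2^q-1)\lambda_i$. For *arbitrary penalties*, we determine the asymptotic price of grouping when denoising $k$-sparse vectors of $\mathbb R^p$ with nonzero magnitudes at least $a$. The best worst-case risk is $(2+o(1))k\log\frac{p}{k+a}$. If the penalty must also adapt to the sparsity, it is $(2+o(1))k\log\frac{p}{k+\log a}$, so the bias persists until the signal is exponentially large in the dimension. An explicit weakly convex sorted penalty attains this second bound.

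**Index Terms:** nonconvex penalty, SLOPE, grouping effect, bias, minimax risk.

## I. Introduction

Given a matrix $A$ with columns $A_1,\dots,A_p$ and a response $b$, penalized least squares solves
$$\min_{x\in\mathbb R^p}\ \tfrac12\|b-Ax\|^2+\Psi(x).\tag{1}$$
Throughout, a *penalty* is any lower semicontinuous $\Psi:\mathbb R^p\to[0,\infty]$ with $\Psi(0)=0$.

Two defects of the Lasso have guided the design of penalties. It shrinks large coefficients, which SCAD [1] and MCP [2] correct through nonconvexity. It may also choose arbitrarily among correlated features, which the elastic net [3], OSCAR [4] and SLOPE [5] correct while remaining convex. In particular, Figueiredo and Nowak [6] proved that SLOPE gives exactly equal coefficients to sufficiently close columns. Following Zou and Hastie [3], we test this second behavior on identical columns, and we ask as little as possible.

**Definition I.1 (Grouping).** A penalty is *grouping* if, for all $A$, $b$ and all $j\ne l$ with $A_j=A_l$, adding the constraint $x_j=x_l$ does not change the infimum of (1).

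Every convex permutation-invariant penalty is grouping in this weak sense, even the Lasso.

Several methods aim to remove both defects at once, including Mnet [7] and the external division of OSCAR proximal operators [8]. Feng and Zhang [9] introduced sorted concave penalties and showed that they adapt to the sparsity and benefit from strong signals. Gagneux, Massias and Soubies [10] proposed them for clustering with reduced bias and studied their proximal operators. They support the clustering property by experiments and by the corners of the unit balls. This raises a question that does not seem to have been asked: *how much of the bias of SLOPE can a grouping penalty remove?*

Two benchmarks are known for denoising $k$-sparse vectors in unit Gaussian noise. The minimax risk is $(2+o(1))k\log(p/k)$, and SLOPE attains it [11]. It drops to order $k$ when all nonzero magnitudes exceed $(1+\varepsilon)\sqrt{2\log(p/k)}$ [12]. The closest earlier work is by Bellec [13], who proved lower bounds for seminorm penalties and deduced that the Lasso misses this improvement. We borrow his idea that a penalty strong enough to suppress the noise must shrink large signals. His argument uses homogeneity and the triangle inequality, and neither is available here.

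*Contributions and Outline.* Section II reduces grouping to an averaging inequality.

In Section III, we consider **sorted concave penalties**. We characterize the grouping ones and extend the theorem of [6] to them (Theorem III.1). We then identify the smallest one with prescribed values at unit amplitude (Theorem III.2).

In Section IV, we consider **arbitrary penalties**, with no convexity, symmetry or continuity assumption. We prove a lower bound on the bias for designs with bounded sparse eigenvalues (Theorem IV.1). Our main result, Theorem IV.2, gives the sharp price of grouping in denoising, with and without adaptation.

Section V illustrates these results with closed-form examples.

## II. Background on Grouping and Sorted Penalties

We write $|x|_{(1)}\ge\dots\ge|x|_{(p)}$ for the sorted magnitudes of $x$, and $e_j$ for the basis vectors. For a set $T$ of indices, $\mathbf 1_T$ is its indicator vector, and $x_T$ is $x$ with the entries outside $T$ set to zero. The orthogonal projection $P_T$ replaces the entries in $T$ by their mean and leaves the others unchanged.

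**Proposition II.1 (Averaging).** A penalty is grouping if and only if $\Psi(P_{\{j,l\}}x)\le\Psi(x)$ for all $x,j,l$. In that case, $\Psi(P_Tx)\le\Psi(x)$ for all $x$ and $T$.

*Proof.* Let $P=P_{\{j,l\}}$. If $A_j=A_l$ then $AP=A$, so the inequality implies grouping.

Conversely, let $\Psi(x)<\infty$ and take $A=\sqrt\nu P$, $b=Ax$. Grouping gives $x^\nu=Px^\nu$ with
$$\tfrac\nu2\|x^\nu-Px\|^2+\Psi(x^\nu)\le\Psi(x)+1/\nu.$$
As $\nu\to\infty$, we have $x^\nu\to Px$, and lower semicontinuity gives the inequality.

For a general $T$, repeatedly average a largest and a smallest entry in $T$. Each step lowers $\|x\|^2$ by half their squared difference, so this difference tends to zero. The iterates thus converge to $P_Tx$, and lower semicontinuity applies again. ∎

In particular, a separable penalty $\sum_jf(x_j)$ is grouping only if it is convex. Sorted penalties leave more room.

**Hypothesis II.1 (Sorted concave penalty).** The penalty is $\Psi(x)=\sum_{i=1}^p\psi_i(|x|_{(i)})$. Each $\psi_i$ is continuous, concave and non-decreasing on $\mathbb R_+$ with $\psi_i(0)=0$, and the right derivatives satisfy $\psi_1'\ge\dots\ge\psi_p'$.

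This contains the class of [10], where $\psi_i=\psi(\cdot\,;\lambda_i)$. With $N_x(t)=\#\{j:|x_j|>t\}$, we have
$$\Psi(x)=\int_0^\infty\sum_{i\le N_x(t)}\psi_i'(t)\,dt.\tag{2}$$

## III. Grouping with Sorted Concave Penalties

### A. A Doubling Inequality

**Theorem III.1 (Characterization).** Under Hypothesis II.1, let
$$D_i(t)=\psi_i(2t)-\psi_i(t)-\psi_{i+1}(t).$$

(i) $\Psi$ is grouping if and only if $D_i(t)\ge0$ for all $i<p$ and $t>0$.

(ii) Let $x$ be a global minimizer of (1), and let $\delta>0$ satisfy $D_i(t)\ge\delta t$ for all $i<p$ and $0<t\le\|x\|_\infty$. Then $x_j=x_l$ whenever $\|b\|\,\|A_j-A_l\|<\delta$.

*Proof.* See Appendix A. The small transfers between coefficients used in [6] can increase a nonconvex penalty, so we average the two coefficients in a single move. The worst case for this move is a pair $(2t,0)$ with no other magnitude in between. ∎

For SLOPE, one can take $\delta=\min_{i<p}(\lambda_i-\lambda_{i+1})$, which is the constant of [6].

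**Example III.1 (Sorted $\ell_q$).** For $\psi_i(t)=\lambda_it^q$ with $0<q<1$, the penalty is grouping if and only if
$$\lambda_{i+1}\le(2^q-1)\lambda_i\quad\text{for all }i<p.\tag{3}$$

**Example III.2 (Sorted MCP, SCAD and log-sum).** For MCP and SCAD, $\psi_1(2t)-\psi_1(t)$ vanishes for large $t$. For log-sum it stays bounded, while $\psi_2$ is unbounded if $\lambda_2>0$. None of these penalties is grouping when $\lambda_2>0$.

### B. The Smallest Grouping Penalty

Let $\lambda_1\ge\dots\ge\lambda_p\ge0$, and set $\lambda_i=0$ for $i>p$. Let $B_n$ be binomial with parameters $(n,\frac12)$. Define the continuous piecewise linear function $\phi_i$ by $\phi_i(0)=0$ and
$$\phi_i'=\lambda_i\ \text{ on }[0,1),\qquad \phi_i'=w_{i,n}:=\mathbb E\,\lambda_{i+1+B_n}\ \text{ on }[2^n,2^{n+1}),\quad n\ge0.$$

**Theorem III.2 (Binomial penalty).** The functions $\phi_i$ define a grouping penalty satisfying Hypothesis II.1. Every grouping penalty satisfying Hypothesis II.1 and $\psi_i(1)\ge\lambda_i$ for all $i$ has $\psi_i\ge\phi_i$ on $\mathbb R_+$ for all $i$.

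*Proof.* The slopes $w_{i,n}$ are non-increasing in $i$ and in $n$, and $w_{i,0}\le\lambda_i$. Hence Hypothesis II.1 holds. Pascal's rule gives
$$\phi_i(2^n)=\sum_{\nu=0}^n\binom n\nu\lambda_{i+\nu},\qquad \phi_i(2^{n+1})=\phi_i(2^n)+\phi_{i+1}(2^n).$$
So $D_i$ vanishes at $0$ and at every $2^n$. It is concave on $[0,1]$ and affine on each $[2^n,2^{n+1}]$, hence non-negative.

For minimality, set $\psi_i=0$ for $i>p$. Then $\psi_i(2t)\ge\psi_i(t)+\psi_{i+1}(t)$ for every $i$, and induction on $n$ gives $\psi_i(2^n)\ge\phi_i(2^n)$. Concavity of $\psi_i$ extends this to $\mathbb R_+$. ∎

Since $B_n$ is close to $n/2$, multiplying the amplitude by four moves the slope only about one step down the sequence $(\lambda_i)$.

We will use a smoothed version. Take
$$\lambda_i=\sqrt{2\log(12p/i)},\qquad i\le p,\tag{4}$$
and let $\Psi^\star$ be the sorted penalty with
$$\psi_i^\star(t)=\Big(1-\frac1{\lambda_1}\Big)\frac16\int_6^{12}c\,\phi_i(t/c)\,dc+\frac{\lambda_i}{\lambda_1}\,t.$$

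**Proposition III.1.** $\Psi^\star$ satisfies Hypothesis II.1, and:

(i) $D_i(t)\ge\delta t$ for all $i<p$ and $t>0$, with $\delta=\min_{i<p}(\lambda_i-\lambda_{i+1})/\lambda_1>0$;

(ii) $(\psi_i^\star)'$ is $\frac12$-Lipschitz and equals $\lambda_i$ at $0$;

(iii) $(\psi_1^\star)'(t)\le w_{1,n}+1$ for $t\ge12\cdot2^n$.

*Proof.* Dilations and mixtures preserve Hypothesis II.1 and the doubling inequality. The linear term supplies the margin in (i).

The integral term has derivative $\frac16\int_6^{12}\phi_i'(t/c)\,dc$, which gives (iii) and the value at $0$. This averaging turns the jump of $\phi_i'$ at $2^n$ into a linear ramp on $[6\cdot2^n,12\cdot2^n]$. These intervals have disjoint interiors and length at least $6$. Each jump is at most $\max_{i\le p}(\lambda_i-\lambda_{i+1})\le\sqrt{2\log12}<3$, which gives (ii). ∎

**Remark III.1.** By (i), every global minimizer gives equal coefficients to sufficiently close columns. By (ii), the proximal problem at unit stepsize reduces to a strongly convex isotonic problem, as in [10, Sec. III]. The Pool Adjacent Violators algorithm solves it exactly [14].

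## IV. Bias of Arbitrary Grouping Penalties

Let $b=A\theta+z$ with $z$ standard Gaussian. We assume that (1) has a measurable global minimizer $\hat x=\hat x(b)$. This is automatic for $A=I$, where $\hat x$ is the proximal operator of $\Psi$. Define the risk and the bias by
$$\mathcal R_\Psi(\theta)=\max\big\{\mathbb E\|\hat x-\theta\|^2,\ \mathbb E\|A(\hat x-\theta)\|^2\big\},\qquad \beta(\theta)=A\theta-\mathbb E A\hat x.$$
Jensen's inequality gives $\mathcal R_\Psi(\theta)\ge\|\beta(\theta)\|^2$.

### A. A Lower Bound for General Designs

**Hypothesis IV.1.** The positive integers $s,m,N$ and the reals $R\ge1$, $\rho\in[0,1)$ satisfy
$$s+mN\le p,\qquad m\ge R(1+2\log N).$$
The columns of $A$ have unit norm, and $\|Ad\|^2\le(1+\rho)\|d\|^2$ for all $2m$-sparse $d$.

Let $\mu=\sqrt{1-\rho}\;\mathbb E\max_{i\le N}g_i$, where the $g_i$ are independent standard Gaussians. Recall that $\mathbb E\max_{i\le N}g_i\sim\sqrt{2\log N}$ as $N\to\infty$.

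**Theorem IV.1 (Grouping forces bias).** Let $\Psi$ be grouping, and assume Hypothesis IV.1.

(i) Suppose that $\mathcal R_\Psi\le R$ on all $s$-sparse vectors. Let $\theta\ne0$ have all its nonzero magnitudes at least $m$, with $\|\theta\|_0+\log_2(\|\theta\|_\infty/m)\le s$. Then
$$\int_0^1\langle\beta(u\theta),A\theta\rangle\,du\ \ge\ (\mu-50)\|\theta\|_1.$$

(ii) Let $|K|=s\le m$ and $m'=m(s+1)/s$. If $\mathcal R_\Psi(m'\mathbf 1_K)\le R$, then some $t\in[m,m']$ satisfies
$$\langle\beta(t\mathbf 1_K),A\mathbf 1_K\rangle\ge(\mu-50)s.$$

*Proof.* The details are in Appendix B. The gradient of the expected optimal value of (1) is $A^\top\beta$, so it suffices to show that this value grows quickly. Two moves, neither of which increases the penalty, give this growth.

1. A coefficient of size $m$ is spread over $m$ coordinates where the noise is large. This shows that it costs at least $\mu-O(1)$ per unit of amplitude.
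2. A larger coefficient is halved repeatedly. Treating the halves one after the other, $n$ levels of halving raise the sparsity by only $n$, rather than $2^n$. ∎

### B. The Sharp Price in Denoising

For an integer $k\ge1$ and a real $a\ge1$, consider the class used in [12]:
$$\Theta(k,a)=\{\theta\in\mathbb R^p:\ \|\theta\|_0\le k,\ \ |\theta_j|\ge a\text{ whenever }\theta_j\ne0\}.$$
We call $\Psi$ *$C$-adaptive* if it attains the minimax rate at every sparsity level, that is,
$$\mathcal R_\Psi(\theta)\le Cs\log(ep/s)\quad\text{whenever }1\le s\le p\text{ and }\|\theta\|_0\le s.$$

**Theorem IV.2 (The price of grouping).** Let $A=I$.

(i) Fix $C\ge22$. As $p/(k+\log a)\to\infty$,
$$\inf_{\substack{\Psi\text{ grouping}\\ C\text{-adaptive}}}\ \sup_{\theta\in\Theta(k,a)}\mathcal R_\Psi(\theta)=(2+o(1))\,k\log\frac p{k+\log a}.$$
The penalty $\Psi^\star$, which depends only on $p$, attains this asymptotic value.

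(ii) As $p/(k+a)\to\infty$,
$$\inf_{\Psi\text{ grouping}}\ \sup_{\theta\in\Theta(k,a)}\mathcal R_\Psi(\theta)=(2+o(1))\,k\log\frac p{k+a}.$$

*Proof.* The upper bounds are proved in Appendix C. For the lower bounds, we apply Theorem IV.1 with $\rho=0$ and $|K|=k$.

(i) Set
$$s=k+\lceil\log_2a\rceil,\quad L=\log(ep/s),\quad R=CsL,\quad m=\lceil2RL\rceil,\quad N=\lfloor p/(2m)\rfloor.$$
Since $N\le p/s$ and $\log N=L-O(\log L)$, Hypothesis IV.1 eventually holds and $\mu^2\sim2L$. Theorem IV.1(i) with $\theta=ma\mathbf 1_K$ gives
$$\int_0^1\|\beta(u\theta)\|\,du\ge(\mu-50)\sqrt k.$$
The range $u<1/m$ contributes at most $\sqrt R/m\le1$. For $u\ge1/m$, we have $u\theta\in\Theta(k,a)$. Hence $\sup_{\Theta(k,a)}\|\beta\|^2\ge(2-o(1))kL$.

(ii) Set $L=\log(ep/(k+a))$ and $R=2kL$. We may assume $\mathcal R_\Psi\le R$ on $\Theta(k,a)$, since otherwise the bound already holds. Take $s=k$, $m=\lceil2RL+a\rceil$ and $N=\lfloor p/(2m)\rfloor$. Again, Hypothesis IV.1 eventually holds and $\mu^2\sim2L$. Theorem IV.1(ii) gives $t\ge a$ with $\|\beta(t\mathbf 1_K)\|\ge(\mu-50)\sqrt k$. ∎

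If $a$ is polynomial in $p$, or at most $e^k$, the value in (i) is $(2+o(1))k\log(p/k)$. No adaptive grouping penalty then improves on SLOPE, even in the leading constant. For $k=o(p)$, such a penalty can reach risk $O(k)$ on $\Theta(k,a)$ only if $a\ge e^{\Omega(p)}$.

**Remark IV.1.** Grouping alone is responsible for this loss. Sorted MCP with weights (4) and $\gamma=2$ is also $22$-adaptive, and its risk on $\Theta(k,a)$ is at most $10k$ once $a\ge4\sqrt{2\log(12p)}$. This follows from Lemma C.1, in line with [9].

**Remark IV.2.** Both lower bounds extend to designs that satisfy Hypothesis IV.1 with the above values of $m$ and with $\rho\to0$. The only change in the proof is the bound $\|A\mathbf 1_K\|^2\le(1+\rho)k$.

## V. Illustrations

### A. Two Duplicated Features

Take $p=2$ and $A_1=A_2$. Appendix A of [10] displays the sorted $\ell_{1/2}$ balls for $\lambda_2/\lambda_1=1/2$ and $1/4$, and both have corners on the diagonal. These ratios lie on opposite sides of the threshold $\sqrt2-1\approx0.414$ in (3).

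For the ratio $1/4$, every global minimizer has $x_1=x_2$. For the ratio $1/2$, no nonzero global minimizer does, since $(2t,0)$ costs $\lambda_1\sqrt{2t}$ while $(t,t)$ costs $1.5\lambda_1\sqrt t$.

### B. Weights Used in Practice

The experiments of [10] use sorted $\ell_{1/2}$ with three weight sequences. Each violates (3).

| Weights, up to scale | Violating ratio |
|---|---|
| $(28-i)^{3/2}$ | $\lambda_2/\lambda_1\approx0.94$ |
| $i^{2/3}-(i-1)^{2/3}$ | $\lambda_2/\lambda_1\approx0.59$ |
| $i^{1/4}-(i-1)^{1/4}$ | $\lambda_3/\lambda_2\approx0.67$ |

This is consistent with the clusters observed there. Such penalties can merge coefficients of similar size and still separate identical features.

### C. Agreement with the Lasso Near the Origin

For $\lambda_1=\dots=\lambda_p=1$, we have $w_{1,n}=\mathbb P(B_n\le p-2)$. The slope of $\phi_1$ thus equals $1$ up to $2^{p-1}$ and stays at least $1/2$ up to $4^{p-1}$. By Theorem III.2, a grouping sorted concave penalty that agrees with the $\ell_1$ norm on $[-1,1]^p$ has $\psi_1(t)=t$ for all $t\le2^{p-1}$. For $p=28$, this range already exceeds $10^8$.

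## VI. Conclusion

Sorting makes it possible for a nonconvex penalty to group identical features, but it leaves very little room to reduce the bias. Among adaptive grouping penalties, a smoothed binomial version of SLOPE is asymptotically optimal in denoising. The lower bounds concern worst cases and averages along rays, rather than each individual signal. They do not cover refitting, or penalties such as the trace Lasso [15] that use the design to decide which features to group.

## Appendix A: Proof of Theorem III.1

*Necessity.* Let $x$ have its first $i$ entries equal to $2t$ and the others zero. Then $\Psi(x)-\Psi(P_{\{i,i+1\}}x)=D_i(t)$.

*Sufficiency.* Let $P=P_{\{j,l\}}$ and $u=|x_j-x_l|/2>0$. Suppose that $D_i(t)\ge\delta t$ for all $i<p$ and $0<t\le\|x\|_\infty$, with $\delta\ge0$. We show that
$$\Psi(x)-\Psi(Px)\ge\delta u.\tag{5}$$
With $\delta=0$, this completes (i). Let $M(t)\le p-2$ count the coordinates other than $j,l$ whose magnitude exceeds $t$.

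First suppose $x_jx_l\ge0$. The two magnitudes are $c\pm u$, with $u\le c$. Put $i=M(c)+1$. Since $M$ is non-increasing, (2) gives
$$\begin{aligned}\Psi(x)-\Psi(Px)&=\int_c^{c+u}\psi'_{M(t)+1}(t)\,dt-\int_{c-u}^c\psi'_{M(t)+2}(t)\,dt\\&\ge\psi_i(c+u)-\psi_i(c)+\psi_{i+1}(c-u)-\psi_{i+1}(c).\end{aligned}$$
The last expression is concave in $u$. It vanishes at $u=0$ and equals $D_i(c)\ge\delta c$ at $u=c$. This proves (5).

Otherwise, up to order and sign, the pair is $(\alpha,-\alpha')$ with $\alpha\ge\alpha'>0$. For $i<p$ and $0<t\le\alpha$, concavity gives
$$t\psi_i'(t)\ge\psi_i(2t)-\psi_i(t)\ge\delta t.$$
By (2), moving the pair to $(\alpha,0)$ and then to $(\alpha-\alpha',0)$ lowers $\Psi$ by at least $\delta\alpha'$. By the first case, averaging then lowers it by at least $\delta(\alpha-\alpha')/2$. The total is $\delta u$.

*Proof of (ii).* Suppose $u>0$. Put $r=\|b-Ax\|$ and $\varepsilon=\|A_j-A_l\|$. Comparing $x$ with $Px$ and with $0$, and using (5), we get
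$$\delta u\le ru\varepsilon+\tfrac12u^2\varepsilon^2,\qquad \delta u\le\Psi(x)\le\tfrac12(\|b\|^2-r^2).$$
Thus $b\neq0$ and $\omega=r/\|b\|<1$. Since $\varepsilon<\delta/\|b\|$,
$$\delta\le r\varepsilon+\tfrac12u\varepsilon^2<\delta\Big(\omega+\frac{1-\omega^2}4\Big)\le\delta,$$
a contradiction. ∎

## Appendix B: Proof of Theorem IV.1

Let $V(b)\in[0,\|b\|^2/2]$ be the optimal value of (1). The function $\frac12\|b\|^2-V(b)$ is a maximum of affine functions and has $A\hat x(b)$ as a subgradient. Hence $V$ is locally Lipschitz, and $\nabla V(b)=b-A\hat x(b)$ almost everywhere, with norm at most $\|b\|$. By Gaussian convolution, $\bar V(\theta)=\mathbb EV(A\theta+z)$ is continuously differentiable, and
$$\nabla\bar V(\theta)=A^\top\beta(\theta).\tag{6}$$
Write $\xi=A^\top z$, and note that $1\le R\le m$.

**Lemma B.1 (Comparison).** Let $\theta,\theta'$ be deterministic, with $\mathcal R_\Psi(\theta)\le R$. Let $T$ be a set of at most $2m$ indices and $Q$ a product of averagings over subsets of $T$. Both may depend measurably on $z$. If $v=Q\theta-\theta'$ is supported in $T$, then
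$$\bar V(\theta)-\bar V(\theta')\ge\mathbb E\big[\langle\xi,v\rangle-4\|v\|^2\big]-2\sqrt{R\,\mathbb E\|\xi_T\|^2}-17R.$$

*Proof.* Let $x=\hat x(A\theta+z)$, $h=x-\theta$ and $d=v+(Q-I)h$. Then $d$ is supported in $T$, and $Qx-\theta'=h+d$. Use $Qx$ as a candidate for the response $A\theta'+z$. Since $\Psi(Qx)\le\Psi(x)$ by Proposition II.1,
$$\begin{aligned}V(A\theta+z)-V(A\theta'+z)&\ge\tfrac12\|z-Ah\|^2-\tfrac12\|z-Ah-Ad\|^2\\&\ge\langle\xi,d\rangle-\tfrac12\|Ah\|^2-\|Ad\|^2.\end{aligned}$$
As $\|Q-I\|\le2$, we have
$$\langle\xi,d\rangle\ge\langle\xi,v\rangle-2\|\xi_T\|\|h\|,\qquad \|Ad\|^2\le2\|d\|^2\le4\|v\|^2+16\|h\|^2.$$
Take expectations and apply the Cauchy–Schwarz inequality. ∎

**Lemma B.2 (Coordinates with large noise).** Let $|U|\le s$ and $j\notin U$. There is a random set $S\ni j$ of size $m$, disjoint from $U$, such that
$$\mathbb E\langle\xi,\mathbf 1_S\rangle\ge m(\mu-1),\qquad \mathbb E\|\xi_S\|^2\le m^2/R.$$

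*Proof.* Fix $m-1$ disjoint sets of $N$ indices outside $U\cup\{j\}$. Form $S$ from $j$ and one maximizer of $\xi$ in each set.

The $\xi_l$ have unit variance. Their correlations are at most $\rho$, by Hypothesis IV.1 applied to sums of two basis vectors. We use three standard facts about the maximum of $N$ such centered Gaussian variables [16], [17]. Its mean is at least $\mu$ (Sudakov–Fernique), its mean is at most $\sqrt{2\log N}$, and its variance is at most $1$.

The first expectation is therefore at least $(m-1)\mu\ge m(\mu-1)$, since $\mu\le\sqrt{2\log N}\le m$. The second is at most $m(1+2\log N)\le m^2/R$. ∎

*Proof of (i).* We prove the following claim by induction on $n\ge0$. If $\vartheta_j=0$, $\|\vartheta\|_0+1+n\le s$ and $|t|\in[2^nm,2^{n+1}m]$, then
$$\bar V(\vartheta+te_j)-\bar V(\vartheta)\ge(\mu-50)|t|+20R.\tag{7}$$
We treat $t>0$. For $t<0$, construct $S$ from $-\xi$ instead.

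For $n=0$, take $S$ from Lemma B.2 with $U=\operatorname{supp}\vartheta$. Apply Lemma B.1 to $\vartheta+te_j$ and $\vartheta$, with $T=S$, $Q=P_S$ and $v=(t/m)\mathbf 1_S$. The left side of (7) is at least
$$t(\mu-1)-4t^2/m-2m-17R\ge t(\mu-28).$$
This implies (7), since $R\le t$.

Now assume the claim for $n$. Let $\vartheta_j=0$, $\|\vartheta\|_0+2+n\le s$ and $t\in[2^nm,2^{n+1}m]$. Pick $l\ne j$ with $\vartheta_l=0$. Lemma B.1 with $T=\{j,l\}$, $Q=P_T$ and $v=0$ gives
$$\bar V(\vartheta+2te_j)\ge\bar V(\vartheta+te_j+te_l)-20R.$$
Apply the induction hypothesis to $(\vartheta,j)$ and to $(\vartheta+te_j,l)$. We obtain
$$\bar V(\vartheta+2te_j)-\bar V(\vartheta)\ge2t(\mu-50)+40R-20R,$$
which is the claim for $n+1$.

Finally, insert the nonzero entries of $\theta$ one at a time, using (7) with $n=\lfloor\log_2(|\theta_j|/m)\rfloor$. This gives $\bar V(\theta)-\bar V(0)\ge(\mu-50)\|\theta\|_1$, and (6) concludes. ∎

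*Proof of (ii).* Pick $j\notin K$, and take $S$ from Lemma B.2 with $U=K$. Let $T=K\cup S$ and $Q=P_SP_{K\cup\{j\}}$. Then
$$Q(m'\mathbf 1_K)=m\mathbf 1_K+\mathbf 1_S,\qquad |T|\le2m,\qquad \mathbb E\|\xi_T\|^2\le s+m^2/R\le2m^2/R.$$
Lemma B.1 with $v=\mathbf 1_S$ gives $\bar V(m'\mathbf 1_K)-\bar V(m\mathbf 1_K)\ge m(\mu-25)$. Since $m'-m=m/s$, the mean value theorem and (6) conclude. ∎

## Appendix C: Upper Bounds in Theorem IV.2

Here $A=I$. For a standard Gaussian $g$ and $\tau,t\ge0$, we have $\mathbb P(|g|>\tau+t)\le e^{-\tau^2/2}e^{-t^2/2}$. Integrating gives
$$\mathbb E(|g|-\tau)_+^2\le2e^{-\tau^2/2},\qquad \mathbb E(|g|-\tau)_+^4\le8e^{-\tau^2/2}.\tag{8}$$

The next lemma controls the null coordinates through shifted weights, as Su and Candès do for SLOPE [11].

**Lemma C.1.** Let $\Psi$ satisfy Hypothesis II.1, with $\psi_i$ continuously differentiable and $\lambda_i-t/2\le\psi_i'(t)\le\lambda_i$ for the weights (4). Let $1\le k\le p$ and $\|\theta\|_0\le k$. Then
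$$\mathcal R_\Psi(\theta)\le k(1+\sqrt\Gamma)^2+6k\quad\text{with }\Gamma=2\log(12ep/k).$$
If moreover $\theta\in\Theta(k,a)$ with $a\ge4\lambda_1$, the same bound holds with $\Gamma=\psi_1'(a/2)^2+1$.

*Proof.* Let $K=\operatorname{supp}\theta$, $x=\hat x(b)$ and $r=b-x$. Fix a direction $d$. For small $\varepsilon\ge0$, we have $|x_j+\varepsilon d_j|=|x_j|+\varepsilon\sigma_j$ with $|\sigma_j|=|d_j|$, and a single permutation $\pi$ gives the ranks of these magnitudes. Optimality of $x$ implies
$$\langle r,d\rangle\le\sum_j\psi'_{\pi(j)}(|x_j|)\,\sigma_j.\tag{9}$$

*On the support.* Taking $d=r_je_j$ gives $|r_j|\le\lambda_1$. Taking $d=r_K$ and using the Cauchy–Schwarz inequality gives
$$\|r_K\|^2\le\sum_{j\in K}\psi'_{\pi(j)}(|x_j|)^2.$$
This is at most $\sum_{i\le k}\lambda_i^2\le2k\log(12ep/k)$.

In the second case, each $j\in K$ has $|x_j|\ge a/2$ unless $|z_j|>\lambda_1$, an event of probability at most $1/(12p)$. Each term then has mean at most $\psi_1'(a/2)^2+\lambda_1^2/(12p)\le\Gamma$.

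In both cases $\mathbb E\|r_K\|^2\le k\Gamma$. Since $x_K-\theta=z_K-r_K$, we get $\mathbb E\|x_K-\theta\|^2\le k(1+\sqrt\Gamma)^2$.

*Off the support.* Take $d=-x_{K^c}$, so that $\sigma_j=-|x_j|$ for $j\notin K$. Then (9) yields
$$\tfrac12\|x_{K^c}\|^2\le\sum_{j\notin K}(|z_j|-\lambda_{\pi(j)})|x_j|.$$
Put $\ell_i=\sqrt{2\log(12p/i)}$ for $i\le2p$. The $i$-th ranked coordinate of $K^c$ has overall rank at most $k+i$. The rearrangement and Cauchy–Schwarz inequalities therefore give
$$\|x_{K^c}\|^2\le4\sum_{i=1}^p\big(|z|_{(i)}-\ell_{k+i}\big)_+^2.$$
The first $k$ terms of the sum total at most $\sum_j(|z_j|-\ell_{2k})_+^2$, whose mean is at most $k/3$ by (8). For $i>k$, a union bound gives
$$\mathbb P\big(|z|_{(i)}>\ell_{k+i}+t\big)\le\Big(\frac{ep}i\cdot\frac{k+i}{12p}\,e^{-t^2/2}\Big)^i\le2^{-i}e^{-t^2/2}.$$
These terms have total mean at most $\sum_{i\ge2}2^{1-i}=1$. Hence $\mathbb E\|x_{K^c}\|^2\le4(k/3+1)\le6k$. ∎

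*Upper bound in (i).* By Proposition III.1, $\Psi^\star$ is grouping and Lemma C.1 applies to it. The first bound of the lemma is at most
$$k\big(8+4\log12+4\log(ep/k)\big)\le22k\log(ep/k),$$
so $\Psi^\star$ is $22$-adaptive. That first bound is also $(2+o(1))k\log(p/k)$. This suffices when $\log a\le\max(k,\log p)$, because then $\log(p/k)\sim\log\frac p{k+\log a}$.

Otherwise $a>\max(e^k,p)$, so eventually $a\ge4\lambda_1$. Let $n=\lfloor\log_2(a/24)\rfloor$, which is of order $k+\log a=o(p)$. Proposition III.1(iii) gives $(\psi_1^\star)'(a/2)\le w_{1,n}+1$. By Jensen's inequality and $\mathbb E(1+B_n)^{-1}\le2/(n+1)$,
$$w_{1,n}^2\le2\,\mathbb E\log\frac{12p}{1+B_n}\le2\log\frac{24p}{n+1}.$$
The second bound of Lemma C.1 concludes. ∎

*Upper bound in (ii).* If $a\le\max(k,\log p)$, then $\log(p/k)\sim\log\frac p{k+a}$ and $\Psi^\star$ suffices. Assume now that $\max(k,\log p)<a=o(p)$. Set
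$$\tau=\sqrt{2\log(8p/a)},\qquad f(t)=\tau|t|+(|t|-a/4)_+.$$
Let $G$ be the closed set of vectors whose nonzero magnitudes are all at least $a/2$. Define the penalty
$$\Psi(x)=\sum_jf(x_j)+\frac a4\,\mathbf 1\{x\notin G\}.$$

*This penalty is grouping.* Averaging a pair does not increase $\sum_jf(x_j)$, as $f$ is convex. Suppose that it takes a point of $G$ out of $G$. Then the two entries have a non-positive product. Their larger magnitude $\alpha$ is at least $a/2$, and their mean has magnitude at most $\alpha/2$. The sum therefore decreases by at least $f(\alpha)-2f(\alpha/2)=a/4$, which pays for the indicator.

*Its risk.* Let $\theta\in\Theta(k,a)$ have support $K$. Let $\tilde x$ minimize the strongly convex function $F(x)=\frac12\|b-x\|^2+\sum_jf(x_j)$. Eventually $\tau+1\le a/8$. On the event $\Omega=\{\|z\|_\infty\le a/8\}$,
$$\tilde x_j=b_j-(\tau+1)\operatorname{sign}b_j\quad(j\in K),\qquad \tilde x_j=(|z_j|-\tau)_+\operatorname{sign}z_j\quad(j\notin K).$$
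Coordinatewise minimization shows that $\tilde x_K$ is the unique minimizer of $F$ on $G$. Moreover,
$$F(\tilde x_K)-F(\tilde x)=W/2,\qquad W:=\sum_{j\notin K}(|z_j|-\tau)_+^2.$$
If $\hat x\in G$, then $\hat x=\tilde x_K$. Otherwise $\hat x=\tilde x$ and $W\ge a/2$. Hence, on $\Omega$,
$$\|\hat x-\theta\|^2\le\big(\|z_K\|+(\tau+1)\sqrt k\big)^2+W\,\mathbf 1\{W\ge a/2\}.$$
By (8), $\mathbb EW\le a/4$ and $\operatorname{Var}W\le a$. The last term is thus at most $8(W-\mathbb EW)^2/a$, and its mean is at most $8$.

For every $z$, we have $F(\hat x)\le F(\tilde x)+a/4$. Strong convexity then gives
$$\|\hat x-\theta\|\le\|z\|+(\tau+1)\sqrt p+\sqrt a.$$
Since $\mathbb P(\Omega^c)\le pe^{-(\log p)^2/128}$, the event $\Omega^c$ contributes $o(1)$ to the risk, by the Cauchy–Schwarz inequality. Altogether,
$$\mathcal R_\Psi(\theta)\le k(\tau+2)^2+8+o(1)=(2+o(1))\,k\log\frac p{k+a}.\qquad∎$$
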